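\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newenvironment{roadmap}{\begin{quote}\small\textbf{Roadmap.}\enspace}{\end{quote}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1.}\enspace}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\He}{\mathrm{He}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ks}{{k^\ast}}
\newcommand{\m}{\mathsf m}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

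\title{Generation Is Collage: Forced Memorization below\\
the Computational Threshold for Hidden Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much of a hidden non-Gaussian component an efficient generative
model can reproduce before that component becomes efficiently detectable. The
data are isotropic in $\R^d$ and first differ from a Gaussian at moment order
$\ks$. Let $\ks$ be even, let there be at most $d^{\ks/2-\epsilon}$ training
points, and assume the standard hardness hypothesis for non-Gaussian component
analysis. Then, for every polynomial-time generator, the hidden coordinate of a
normalized sample is asymptotically distributed as
$\sum_ib_iZ_i+\sqrt{1-|b|^2}\,G$. Here the $b_i$ are the sample's
non-negligible cosine similarities with the training points, the $Z_i$ are
independent draws from the hidden law, and $G$ is Gaussian. Every such law is
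attained.

Novel samples therefore have a Gaussian hidden coordinate. A model that
reproduces the hidden law returns training points, up to sign and vanishing
relative error. No efficient model improves on the Gaussian baseline in total
variation. The cause is computational, since $n\gg d$ points suffice with
unlimited time, and for one hidden direction the exponent $\ks/2$ is sharp. The
proof is a black-box reduction from detection, so it covers every architecture,
loss, optimizer and sampler. For generators of degree up to a small power of
$d$, the copying theorem needs no hardness hypothesis.
\end{abstract}

\noindent\textbf{Keywords:} diffusion models, memorization, non-Gaussian
component analysis, computational--statistical gaps, average-case reductions

\section{Introduction}\label{sec:intro}

A diffusion model \citep{ho2020} is trained on $n$ points and then asked for a
new one. When $n$ is small it often returns a training point. When $n$ is large
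it returns new points that share the structure of the data
\citep{somepalli2023,kadkhodaie2024}. Existing theory traces this transition to
properties of particular learners, such as training time, locality or a fixed
kernel \citep{bonnaire2025,kamb2025,latourelle2026}. Such analyses leave open
whether another architecture, loss or sampler would generalize from fewer points.

\citet{wang2026} compares denoising learners in a model where this can be asked
precisely. In its covariance-matched regime, a data point is
$x=UZ+(I-UU^\top)G_0$. The orthonormal matrix $U\in\R^{d\times k}$ is unknown,
$G_0$ is standard Gaussian, and the latent vector $Z\sim\nu$ has Gaussian moments
below order $\ks$. That work proves score barriers for several restricted
learners and, for $k=1$ and even $\ks$, gives an efficient learner that uses
$O(d^{\ks/2}\log d)$ points. It leaves open any lower bound for the generated
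samples.

A barrier to finding $U$ does not settle what can be generated. A copied training
point has exactly the right hidden coordinate, for every $n$. A normalized sum of
two training points is far from both and still carries part of the hidden law. A
cleverer procedure might carry all of it in a point that resembles no training
example. We ask:

\begin{quote}
\emph{When the training set determines a hidden structure but no efficient
algorithm can detect it, how much of that structure can a generative model
reproduce without copying?}
\end{quote}

\subsection{Main results}

Rescale a generated point to a vector $z$ of length $\sqrt d$. Its overlaps
$\ip z{x_i}/d$ with the training points are, asymptotically, cosine similarities.
Let $b$ collect those of size at least $1/\log d$. Theorem~\ref{thm:main} states
that, for $n\le d^{\lfloor\ks/2\rfloor-\epsilon}$ and as long as detection is
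hard, every efficient generator satisfies
\begin{equation}\label{eq:informal}
 U^\top z\ \approx\ \sum_ib_iZ_i+\sqrt{1-|b|^2}\,G\qquad\text{in law,}
\end{equation}
with $Z_i\sim\nu$ and $G\sim N(0,I_k)$ independent of each other and of $b$. We
call the right side a \emph{collage}. The left side involves the unknown
orientation, whereas $b$ can be computed from the sample and the training set.
Table~\ref{tab:main} lists the consequences.

\begin{table}[t]
\centering\small
\caption{Generation for one hidden direction and even $\ks$. The \emph{window}
is $d\ll n\le d^{\ks/2-\epsilon}$. ``Reduction'' means proved under hardness of
detection (Assumption~\ref{ass:hard}). All statements are asymptotic in $d$.}
\label{tab:main}
\begin{tabular}{p{2.5cm}p{4.3cm}p{4.5cm}p{3.5cm}}
\toprule
Training set & Generator & Outcome & Status\\
\midrule
window & efficient & hidden law is a mixture of collages & reduction (Thm.~\ref{thm:main})\\
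window & efficient, novel samples & hidden law is Gaussian & reduction (Cor.~\ref{cor:copy})\\
window & efficient, overlaps at most $a$ & at most a fraction $a^{\ks-2}$ of the $\ks$-th cumulant & reduction (Cor.~\ref{cor:copy})\\
window & efficient, correct hidden law & samples are copies & reduction (Cor.~\ref{cor:copy})\\
window & efficient & no gain over the Gaussian in total variation & reduction (Cor.~\ref{cor:tv})\\
window & low degree, correct hidden law & samples are copies & proved (Thm.~\ref{thm:lowdeg})\\
\midrule
$n\gg d$ & unlimited time & total variation $\to0$ & proved (Prop.~\ref{prop:sharp})\\
$n\gg d^{\ks/2}\log d$ & efficient & total variation $\to0$ & known estimator (Prop.~\ref{prop:sharp})\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.}
The collage law holds for every fixed hidden dimension and every latent law with
a square-integrable likelihood ratio. It identifies the hidden laws that efficient
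generators can reach, and it places the transition from memorization to
generalization at a computational threshold. For a symmetric two-component
Gaussian mixture with identity covariance, that threshold is $n=d^{2+o(1)}$,
although the distribution is learnable from $n\gg d$ points.

The theorem assumes nothing about the quality or diversity of the samples. This
is why the obvious reduction is insufficient. A model that supplied unlimited
independent points from the data law would reveal $U$ to a spectral method. Our
generator may be deterministic, may yield one point from the whole training set,
and may be wrong in every respect except the law of $U^\top z$.

The proof has two parts. First, hardness of detection forces the mean of every
efficient statistic, \emph{given $U$}, to agree with a constant-order expansion of
the likelihood, to any inverse-polynomial accuracy (Theorem~\ref{thm:transfer}).
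Second, the moments of $U^\top z$ under that expansion are collage moments,
\emph{uniformly over all $z$} (Theorem~\ref{thm:uniform}). Uniformity lets the
generator choose $z$ from the data in any way.

\subsection{Related work}

\paragraph{Memorization in diffusion models.}
\citet{bonnaire2025} separate the training times at which generalization and
memorization appear. \citet{kamb2025} show that local equivariant denoisers
assemble mosaics of training patches. \citet{bardone2026} study the order in which
a denoiser learns cumulants. Closest to our Gaussian conclusion,
\citet{latourelle2026} show that lazily trained diffusion models with $n$
proportional to $d$ generate Gaussian laws, and name feature learning as one way
to leave that regime. On hidden-component data, our result says that no efficient
method leaves it with novel samples below $d^{\lfloor\ks/2\rfloor}$ points.

\paragraph{When memorization is necessary.}
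\citet{feldman2020} and \citet{brown2021} give statistical reasons to memorize,
which also bind learners with unlimited time. Computational results have used
distributions built from cryptographic primitives. \citet{ullman2011} prove
hardness of private synthetic data. \citet{risteski2026} construct Ising models on
which, under a Diffie--Hellman assumption, every efficient learner memorizes or
hallucinates. That dichotomy is the closest precedent for
Corollary~\ref{cor:copy}(3). Here the data can be a mixture of two Gaussians, the
conclusion is an exact limit law that covers partial copying, and the phenomenon
ends at an explicit sample size.

\paragraph{Non-Gaussian component analysis.}
Evidence that detection needs $d^{\ks/2-o(1)}$ points comes from
statistical-query, low-degree and sum-of-squares lower bounds
\citep{dks2017,mao2021,dkpp2024}. Spectral methods attain this exponent for even
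$\ks$ \citep{dudeja2024,wang2026}. Our truncated likelihood is a form of
pseudo-calibration \citep{barak2019}. Its expansion in diagrams was used for this
model by \citet{ghosh2020} and \citet{dkpp2024}, and our surviving diagrams
correspond to the disjoint unions of simple spiders in the latter work. Those
papers prove positivity of a moment matrix. We need an asymptotic identity that is
uniform over directions, and obtain it by choosing a different flattening for each
diagram.

\paragraph{Hardness amplification.}
The plan of Section~\ref{sec:access} is due to \citet{nagda2025}, following
\citet{hirahara2024}: remove the low-degree part of an algorithm, and contract the
rest by a random self-reduction. They use it to show that low-degree tests are
optimal for planted clique. \citet{nagda2026} prove related results in Gaussian
models. The rounding step of \citet{nagda2025} uses hypercontractivity of
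low-degree polynomials, which fails for arbitrary functions of a few data points.
We replace it by an entropy argument (Lemma~\ref{lem:pool}). That argument borrows
the planting device of \citet{mossel2022} and the idea, familiar from
\citet{keevash2024}, of treating a few exceptional coordinates separately.

\section{Setting, generators and overlaps}\label{sec:setting}

Limits are taken as $d\to\infty$. Constants may depend on $\nu$, $k$, the
exponents and any integers declared fixed, but not on $d$. We write $|\cdot|$ for
the Euclidean norm of a vector or tensor and $\Rightarrow$ for convergence in law.

\subsection{Hidden-component data}

Let $\gamma=N(0,I_k)$ and $Q=N(0,I_d)$. Hermite tensors are defined by
$e^{\ip tx-|t|^2/2}=\sum_j\ip{\He_j(x)}{t^{\otimes j}}/j!$. The following
assumption is in force throughout.

\begin{assumption}[Hidden component]\label{ass:model}
The integer $k\ge1$ and the law $\nu\ne\gamma$ on $\R^k$ are fixed. The law $\nu$
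has mean zero, identity covariance and a density $\rho\in L^2(\gamma)$ with
respect to $\gamma$. For $U\in\R^{d\times k}$ with orthonormal columns, $P_U$ is
the law of $UZ+(I-UU^\top)G_0$, where $Z\sim\nu$ and $G_0\sim Q$ are independent.
\end{assumption}

Put $\m_j=\E\,\He_j(Z)$ and $\chi^2=\|\rho-1\|^2_{L^2(\gamma)}=\sum_{j\ge1}|\m_j|^2/j!$.
The \emph{generative exponent} is $\ks=\min\{j\ge1:\m_j\ne0\}\ge3$, and $\m_\ks$
is the $\ks$-th cumulant tensor of $\nu$. For example, the equal mixture of
$N(\mu,1-\mu^2)$ and $N(-\mu,1-\mu^2)$, with $0<\mu<1$, has $\ks=4$. The function
$\bar\rho_U=dP_U/dQ-1=\rho(U^\top\cdot)-1$ satisfies
\begin{equation}\label{eq:hermite}
 \bar\rho_U(x)=\sum_{j\ge\ks}\frac{\ip{U^{\otimes j}\m_j}{\He_j(x)}}{j!},\qquad
 \ip{\bar\rho_U}{\bar\rho_{U'}}_Q=\sum_{j\ge\ks}\frac{\ip{\m_j}{(U^\top U')^{\otimes j}\m_j}}{j!}.
\end{equation}
Cauchy--Schwarz gives $\E e^{\ip tZ}\le(1+\chi^2)^{1/2}e^{|t|^2}$. Since $Z$ is
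centered, $\nu$ and $P_U$ are sub-Gaussian with a constant free of $d$.

Under $\PP$, the orientation $U$ is Haar-distributed and the training set
$X=(x_1,\dots,x_n)$ consists of independent points from $P_U$. Under $\QQ$, the
points are independent with law $Q$. Both symbols include the internal randomness
of any algorithm.

\subsection{Generators and the hardness of detection}

An algorithm is \emph{efficient} if it runs in time polynomial in $d$, with real
arithmetic and Gaussian sampling at unit cost. A \emph{generator} is a randomized
algorithm that maps $X$ to a point $\widehat x\in\R^d$. This includes any
pretraining that is independent of $U$, all training and tuning, and the sampler.
We study the normalized output $z=\sqrt d\,\widehat x/|\widehat x|$, with a fixed
value of length $\sqrt d$ when $\widehat x=0$. Data points have $|x|^2/d\to1$, so
normalization is asymptotically immaterial for a model with the right scale.

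We say that \emph{detection is hard at exponent $\beta$} if, for every efficient
test of $\QQ$ against $\PP$ that uses $\lfloor d^\beta\rfloor$ points, the sum of
the two error probabilities has positive lower limit.

\begin{assumption}[Sample size]\label{ass:n}
The sequence $n=n(d)$ is efficiently computable and $n\le d^\alpha$, where
$0<\alpha<\lfloor\ks/2\rfloor$. We write $\delta=\min\{1,\lfloor\ks/2\rfloor-\alpha\}$.
\end{assumption}

\begin{assumption}[Hardness]\label{ass:hard}
Detection is hard at some exponent $\beta>\alpha$.
\end{assumption}

The standard hypothesis for non-Gaussian component analysis is hardness at every
$\beta<\ks/2$. Assumption~\ref{ass:hard} concerns the same latent law as the
generator, and excludes only tests whose errors vanish. Lattice algorithms break
the hypothesis for discrete latent laws \citep{zadik2022}, which
Assumption~\ref{ass:model} rules out. Our reductions call the generator
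polynomially many times as a black box. They apply equally to non-uniform or
quasi-polynomial algorithms, under the corresponding hypothesis.

\subsection{Overlaps and collages}

\begin{definition}[Overlap profile]\label{def:overlap}
For $|z|=\sqrt d$, let $a_i=\ip z{x_i}/d$, $a_{\max}=\max_i|a_i|$ and
$H=\{i:|a_i|\ge1/\log d\}$. Let $a_H\in\R^n$ agree with $a$ on $H$ and vanish
elsewhere. The \emph{overlap profile} of $z$ is
$b=b(z,X)=a_H/\max\{1,|a_H|\}$.
\end{definition}

The denominator tends to one and serves only to guarantee $|b|\le1$. Small
overlaps must be discarded, since even a point independent of $X$ has
$\sum_ia_i^2\approx n/d$.

\begin{definition}[Collage]
For a finite vector $b$ with $|b|\le1$, the \emph{collage} $\nu_b$ is the law of
$\sum_ib_iZ_i+\sqrt{1-|b|^2}\,G$, where $Z_i\sim\nu$ and $G\sim\gamma$ are
independent. We write $\mathcal C(\nu)$ for the weakly closed convex hull of all
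collages.
\end{definition}

Collages are uniformly sub-Gaussian, centered and isotropic. For $j\ge3$, the
$j$-th cumulant of $\nu_b$ is that of $\nu$ times
$p_j(b)=\sum_ib_i^j\in[-1,1]$. By independence,
\begin{equation}\label{eq:mgf}
 \int e^{\ip ty}\,d\nu_b(y)=e^{|t|^2/2}\prod_i\Bigl(1+\sum_{j\ge\ks}
 \frac{b_i^j\,\ip{\m_j}{t^{\otimes j}}}{j!}\Bigr).
\end{equation}

\section{Moment access: efficient statistics follow a truncated likelihood}\label{sec:access}

Every $F\in L^2(Q^n)$ has an orthogonal Hoeffding decomposition
\begin{equation}\label{eq:hoeffding}
 F=\sum_{S\subseteq[n]}F^{=S},\qquad
 F^{=S}=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,\E_\QQ[F\mid x_i,\ i\in S'].
\end{equation}
We write $F^{=m}$, $F^{\le s}$ and $F^{>s}$ for the sums over sets of the indicated
sizes, and say that $F$ has \emph{order at most $s$} if $F=F^{\le s}$. Orders add
under products. The likelihood ratio $L_U=\prod_i(1+\bar\rho_U(x_i))$ has
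\[
 L_U^{\le s}=\sum_{|S|\le s}\ \prod_{i\in S}\bar\rho_U(x_i),\qquad
 \E_{P_U^n}F^{\le s}=\E_\QQ\bigl[F\,L_U^{\le s}\bigr].
\]
The first lemma is the usual low-degree calculation.

\begin{lemma}[Low-order norms]\label{lem:low}
Under Assumption~\ref{ass:n}, let $\psi(U)$ take values in the unit ball of a
Euclidean space. Then, for every $m\ge1$,
\[
 \E_\QQ\bigl|\E_U[\psi(U)L_U^{=m}]\bigr|^2\le\bigl(C\,m^{\ks/2}d^{-\delta}\bigr)^m .
\]
\end{lemma}

\subsection{Amplifying rare events}

Suppose an event involving $N$ points has inverse-polynomial probability. We want
to produce an instance of it from slightly more than $N$ points. Resampling is not
enough, because the event may require an unusual point that we do not have. The
next lemma shows that a few points drawn from the reference law remove this
obstruction.

\begin{lemma}[Pools hit rare events]\label{lem:pool}
Let $P\ll Q$ satisfy $\E_P[dP/dQ]\le A$. Let $N\ge2$, and let
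$f:(\R^d)^N\to[0,1]$ have mean $\mu>0$ under $P^N$. Let $r\ge e^2$, and let $K$ be
a positive integer with $K\ge64r\log(1/\mu)$. For an $N\times K$ array
$Y=(y_{i\kappa})$ of independent points from $P$, put
\[
 \pi_i=\Bigl(1-\frac1N\Bigr)\frac1K\sum_{\kappa=1}^K\delta_{y_{i\kappa}}+\frac1N\,Q,
 \qquad T(Y)=\int f\,d\pi_1\cdots d\pi_N .
\]
Then, with probability at least $1/2$,
\[
 T(Y)\ge\frac{\mu}{32}\Bigl(\frac{\mu}{8AN^2}\Bigr)^{J},\qquad
 J=\frac{16\log(1/\mu)}{\log r}.
\]
\end{lemma}

\begin{proposition}[Rare events stay rare]\label{prop:rare}
Suppose detection is hard at exponent $\beta$, and let $2\le N\le d^{\beta'}$ be
efficiently computable, with $\beta'<\beta$. For every $c>0$ there is
$c'=c'(c,\beta,\beta')$ with the following property. If an efficient test on $N$
points accepts with $\QQ$-probability at most $d^{-c'}$ for all large $d$, then it
accepts with $\PP$-probability at most $d^{-c}$ for all large $d$.
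\end{proposition}

\subsection{The transfer theorem}

\begin{theorem}[Transfer to the truncated likelihood]\label{thm:transfer}
Under Assumptions~\ref{ass:n} and~\ref{ass:hard}, for every $c>0$ there is $s_0$
such that the following holds for each fixed $s\ge s_0$. Let an efficient
algorithm map $X$ into the unit ball of a Euclidean space of dimension at most
$d^c$, and let $F(X)$ be its mean output. Then, for all large $d$,
\[
 \E_U\Bigl|\E_{P_U^n}F-\E_\QQ\bigl[F\,L_U^{\le s}\bigr]\Bigr|\le d^{-c}.
\]
\end{theorem}

The norm is inside the expectation over $U$, so we may pair $F$ with any function
of the hidden orientation. The high accuracy is needed because the $\ell$-th
moment of $U^\top z$ is carried by a fraction $d^{-\ell/2}$ of the tensor
$z^{\otimes\ell}$.

\begin{corollary}[Observable statistics]\label{cor:weak}
Under Assumptions~\ref{ass:n} and~\ref{ass:hard}, every efficient randomized
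statistic $W\in[-1,1]$ satisfies $\E_\PP W-\E_\QQ W\to0$.
\end{corollary}

\section{The truncated posterior is a collage}\label{sec:uniform}

This section uses no hardness assumption. Fix a unit vector $\theta\in\R^k$ and
integers $s\ge\ell\ge1$, and define
\[
 \Psi(z,X)=\E_U\bigl[\ip\theta{U^\top z}^\ell\,L_U^{\le s}(X)\bigr].
\]
With the full likelihood, this would be an unnormalized posterior moment of the
hidden coordinate of $z$.

\begin{theorem}[Uniform moment identity]\label{thm:uniform}
Under Assumption~\ref{ass:n},
\[
 \E_\QQ\sup_{|z|=\sqrt d}\Bigl|\Psi(z,X)-\int\ip\theta y^\ell\,d\nu_{b(z,X)}(y)\Bigr|^2\longrightarrow0 .
\]
\end{theorem}

Averaging over $U$ expands $\Psi$ in diagrams. A \emph{diagram} $\Gamma$ has
vertices $v=1,\dots,m$, and vertex $v$ has $j_v\ge\ks$ slots. Some slots are
matched in pairs by \emph{edges}, with loops allowed. Each remaining slot is
joined by a \emph{leg} to its own \emph{free end}. If there are $q=\sum_vj_v$
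slots and $\ell'$ legs, put
\[
 A_\Gamma=d^{-q/2}\sum_{i_1,\dots,i_m\text{ distinct}}
 \mathrm{contr}_\Gamma\Bigl(\bigotimes_v\He_{j_v}(x_{i_v})\Bigr)\in(\R^d)^{\otimes\ell'},
\]
where $\mathrm{contr}_\Gamma$ contracts the two tensor indices of each edge.

\begin{lemma}[Diagrams with an edge vanish]\label{lem:diagram}
Under Assumption~\ref{ass:n}, every fixed diagram with at least one edge satisfies
\[
 \E_\QQ\sup_{|e|=1}\ip{A_\Gamma}{e^{\otimes\ell'}}^2\le C(\log d)^q\,d^{-\delta}.
\]
\end{lemma}

Diagrams with edges include the partial-trace and tensor-unfolding estimators of
$U$. A diagram without edges only compares $z$ with individual training points.
The next lemma evaluates such comparisons.

\begin{lemma}[Only large overlaps contribute]\label{lem:overlap}
Under Assumption~\ref{ass:n}, for fixed $j\ge\ks$, both
\[
 \sup_{|z|=\sqrt d}\sum_i\bigl|a_i^j-b_i^j\bigr|
 \qquad\text{and}\qquad
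 \sup_{|z|=\sqrt d}\sum_i\bigl|d^{-j/2}\He_j(\sqrt d\,a_i)-b_i^j\bigr|
\]
tend to zero in $L^p(\QQ)$ for every $p<\infty$.
\end{lemma}

\section{Efficient generators pay for fidelity by copying}\label{sec:main}

\subsection{The collage law}

\begin{theorem}[Collage law]\label{thm:main}
Under Assumptions~\ref{ass:n} and~\ref{ass:hard}, let an efficient algorithm map
$X$ to a point $z$ with $|z|=\sqrt d$ and a weight $W\in[0,1]$. Then, for every
continuous $\phi:\R^k\to\R$ of polynomial growth,
\[
 \E_\PP\bigl[W\,\phi(U^\top z)\bigr]-\E_\PP\Bigl[W\int\phi\,d\nu_{b(z,X)}\Bigr]\longrightarrow0 .
\]
In particular, every weak limit of the law of $U^\top z$ belongs to $\mathcal C(\nu)$.
\end{theorem}

The weight may be any efficient function of the sample and the training set, such
as a novelty indicator or the verdict of a learned critic. The law
\eqref{eq:informal} therefore persists after conditioning on any efficiently
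decidable event of non-vanishing probability. In contrapositive form the theorem
is unconditional: an efficient generator that violates it gives, for every
$\beta>\alpha$, an efficient test on $d^\beta$ points whose errors vanish along a
subsequence.

\subsection{Fidelity, novelty and privacy}

The fraction of the first non-Gaussian cumulant that a generator reproduces is
\[
 \mathrm{Fid}=\frac{\ip{\E_\PP\He_\ks(U^\top z)}{\m_\ks}}{|\m_\ks|^2}.
\]
It tends to zero for the Gaussian baseline and to one for the data.

\begin{corollary}[Fidelity requires copying]\label{cor:copy}
Under Assumptions~\ref{ass:n} and~\ref{ass:hard}, every efficient generator
satisfies the following under $\PP$.
\begin{enumerate}
\item $\mathrm{Fid}=\E\sum_ib_i^\ks+o(1)$, and hence
$|\mathrm{Fid}|\le\E\,a_{\max}^{\ks-2}+o(1)$.
\item If $a_{\max}\to0$ in probability, then $U^\top z\Rightarrow\gamma$.
\item If $U^\top z\Rightarrow\nu$, or merely $\mathrm{Fid}\to1$, then
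$\min_{i,\pm}|z\pm x_i|/\sqrt d\to0$ in probability.
\item If the generator is $(\varepsilon_d,\delta_d)$-differentially private with
$\varepsilon_d=o(d)$ and $\delta_d=o(1/n)$, then $U^\top z\Rightarrow\gamma$.
\end{enumerate}
\end{corollary}

Take the two-component mixture and $n\le d^{2-\epsilon}$. A model whose samples
have absolute cosine similarity at most $0.3$ with every training point reproduces
at most $9\%$ of the hidden fourth cumulant. A mosaic of $L$ equal blocks of
coordinates from different training points has $L$ overlaps near $1/L$, so its
fidelity is $L^{-3}$. The sign in part~3 is necessary when $\nu$ is symmetric.

\begin{corollary}[No gain in total variation]\label{cor:tv}
Under Assumptions~\ref{ass:n} and~\ref{ass:hard}, let $\widehat P$ be the
conditional law of the output $\widehat x$ of an efficient generator, given $X$ and
any part of its randomness. Then
\[
 \liminf_{d\to\infty}\E_\PP\,\TV(\widehat P,P_U)\ \ge\ \TV(\gamma,\nu)=\TV(Q,P_U).
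\]
\end{corollary}

\subsection{Low-degree generators need no hypothesis}

\begin{theorem}[Unconditional copying theorem]\label{thm:lowdeg}
Under Assumption~\ref{ass:n}, let $\widehat x=\widehat x(X,\omega)$ with an
independent seed $\omega$. Suppose that $|\widehat x|^2/d\to1$ in $L^p(\QQ)$ for
every $p<\infty$, and that for each $\omega$ every coordinate of $\widehat x$ has
order at most $d^{\delta/\ks}$. Then, under $\PP$, every weak limit of the law of
$U^\top\widehat x$ belongs to $\mathcal C(\nu)$. If
$U^\top\widehat x\Rightarrow\nu$, then
$\min_{i,\pm}|\widehat x\pm x_i|/\sqrt d\to0$ in probability.
\end{theorem}

The order condition holds for all polynomials of degree at most $d^{\delta/\ks}$
in the training data, whatever time it takes to evaluate them.

\section{The threshold is sharp and computational}\label{sec:sharp}

\begin{proposition}[Matching constructions]\label{prop:sharp}
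Let $n\to\infty$ be at most polynomial in $d$.
\begin{enumerate}
\item For each fixed $b\in\R^L$ with $|b|\le1$, an efficient generator has
$U^\top z\Rightarrow\nu_b$ and $a_{\max}\to\max_i|b_i|$ in probability.
\item If $n/d\to\infty$, a generator with unlimited time has
$\E\,\TV(\widehat P,P_U)\to0$.
\item Let $k=1$, let $\ks$ be even, and suppose $\nu$ can be sampled efficiently. If
$n/(d^{\ks/2}\log d)\to\infty$, an efficient generator has
$\E\,\TV(\widehat P,P_U)\to0$.
\item Let $k=1$ and let $\ks$ be odd. If $n/d^{(\ks-1)/2}\to\infty$, an efficient
generator has $|U^\top z|\to\infty$ in probability.
\end{enumerate}
In parts~2 and~3, $U^\top z\Rightarrow\nu$ and $a_{\max}\to0$ in probability.
\end{proposition}

A generator can choose at random among the constructions of part~1. Under the
assumptions of Theorem~\ref{thm:main}, with $n\to\infty$, the limit laws of
efficient generators therefore have closure exactly $\mathcal C(\nu)$. The choice
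$b=(L^{-1/2},\dots,L^{-1/2})$ gives equality in Corollary~\ref{cor:copy}(1).
Part~2 shows that the restriction on running time is essential. Parts~3 and~4 show
that for one hidden direction the exponent $\lfloor\ks/2\rfloor$ in the collage law
cannot be raised, for either parity.

\section{Discussion}

For one hidden direction and even $\ks$, the hardness hypothesis yields a window
$d\ll n\le d^{\ks/2-\epsilon}$ in which generalization is statistically possible
but every efficient model with the correct hidden law copies. Within the window,
measures against memorization cannot keep that law. Early stopping, smoothing,
guidance and filtering may change the overlap profile, and the profile then fixes
the hidden law through Theorem~\ref{thm:main}. Above the window, a spectral
estimate of the direction gives samples that are both novel and accurate.

Theorem~\ref{thm:main} rests on hardness of detection. By
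Proposition~\ref{prop:sharp}(2), removing every such hypothesis would require a
superpolynomial time lower bound. The results assume a Gaussian background, a fixed
hidden dimension and a uniformly random orientation. They are asymptotic, and we
make no claim about natural images. Sharpness is proved for $k=1$. For odd $\ks$
the collage law fails above $d^{(\ks-1)/2}$, and we do not determine whether the
copying conclusion alone continues up to $d^{\ks/2}$.

\clearpage
\appendix
\section*{Guide to the appendices}

Appendix~\ref{app:access} contains the reduction and is the only place where
hardness is invoked directly. Appendix~\ref{app:uniform} proves the uniform moment
identity under the Gaussian law. Appendix~\ref{app:main} combines the two, and
Appendix~\ref{app:sharp} gives the constructions. Besides textbook facts, the lower
bounds use three published inequalities.

\begin{description}
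\item[(I1) Hoeffding projections.] On any product probability space,
$\|F^{\le s}\|_4\le C_s\|F\|_4$, where $C_s$ depends only on $s$
\citep{bourgain1980}; see also \citet[Section~10.4]{odonnell2014}.
\item[(I2) Iterated noncommutative Khintchine inequality.] Let $\mathsf B$ be a real
array with a row index, a column index and $q$ further indices, each with at most
$d^C$ values. Contract the $q$ indices with independent standard Gaussian vectors.
The resulting matrix satisfies
\[
 \E\|\mathsf B[g_1,\dots,g_q]\|_{\rm op}^2\le C'(\log d)^q\max_\sigma\|\mathsf B_\sigma\|_{\rm op}^2 ,
\]
with $C'=C'(C,q)$. Here $\sigma$ assigns each of the $q$ indices to the rows or the
columns, and $\mathsf B_\sigma$ is the corresponding flattening
\citep{haagerup1993,bandeira2025}.
\item[(I3) Chevet's inequality.] For $p\ge2$, a standard Gaussian $n\times d$ matrix
has $\E\|X\|_{\ell_2\to\ell_p}\le C_p(\sqrt d+n^{1/p})$
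\citep[Section~8.7]{vershynin2018}.
\end{description}

\section{Proofs for Section~\ref{sec:access}}\label{app:access}

\subsection{Proof of Lemma~\ref{lem:low} (low-order norms)}

Let $U'$ be an independent copy of $U$ and $R=\|U^\top U'\|_{\rm op}\le1$. Each
entry of $U^\top U'$ is distributed as a coordinate of a uniform unit vector. Hence
\begin{equation}\label{eq:R}
 \|R\|_{L^p}\le k^2\sqrt{p/d}\qquad(p\ge2).
\end{equation}
By~\eqref{eq:hermite}, $|\ip{\bar\rho_U}{\bar\rho_{U'}}_Q|\le\chi^2R^\ks$. By
orthogonality, the quantity in the lemma equals
\[
 \binom nm\E\Bigl[\ip{\psi(U)}{\psi(U')}\,\ip{\bar\rho_U}{\bar\rho_{U'}}_Q^m\Bigr]
 \le(n\chi^2)^m\Bigl(\frac{k^4\ks m}d\Bigr)^{\ks m/2}.
\]
Now use $n\le d^{\ks/2-\delta}$. \qed

\subsection{Proof of Lemma~\ref{lem:pool} (pools hit rare events)}

\begin{roadmap}
Draw a tuple from the law tilted by $f$. Few of its coordinates are surprising
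(Step~1). Hiding the other coordinates in a pool barely changes the law of the pool
(Step~2). A change of measure shows that such a pool has a large value of $T$
(Step~3).
\end{roadmap}

\step{Step 1: exceptional coordinates}
Let $\xi=(\xi_1,\dots,\xi_N)$ have density $f/\mu$ with respect to $P^N$. Let
$\varphi_i$ be the conditional density of $\xi_i$ given $\xi_{<i}$, with respect to
$P$. Put $h(t)=t\log t-t+1\ge0$. Since $f/\mu\le1/\mu$, the chain rule for relative
entropy gives
\begin{equation}\label{eq:chain}
 \sum_i\E\int h(\varphi_i)\,dP\le\log(1/\mu).
\end{equation}
Let $B=\{i:\varphi_i(\xi_i)>r\}$. For $t>r\ge e^2$ we have
$h(t)\ge\frac12t\log r$. Therefore
\[
 \E|B|=\sum_i\E\int\varphi_i\mathbf 1\{\varphi_i>r\}\,dP\le\frac{2\log(1/\mu)}{\log r},
\]
and $\Pr(|B|>J)\le1/8$. With $\varrho=dP/dQ$, Markov's inequality and
$f/\mu\le1/\mu$ give $\Pr(\max_i\varrho(\xi_i)>8AN/\mu)\le1/8$. Since $A\ge1$, with
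probability at least $3/4$,
\begin{equation}\label{eq:cost}
 \prod_{i\in B}N\varrho(\xi_i)\le\Lambda:=(8AN^2/\mu)^J .
\end{equation}

\step{Step 2: planting}
For $i\notin B$, choose $\kappa_i$ uniformly in $[K]$ and set
$y_{i\kappa_i}=\xi_i$. For $i\in B$, set $\kappa_i=0$. Fill all remaining entries of
$Y$ with independent points from $P$. Call the joint law of $(Y,\kappa,\xi)$
$\mathbb M^\ast$.

Whether $i\in B$ depends only on $\xi_{\le i}$. Put
$\psi_i=\varphi_i\mathbf 1\{\varphi_i\le r\}$. Given $\xi_{<i}$ and the earlier
rows, row $i$ therefore has density
\[
 1+\frac1K\sum_{\kappa=1}^K\Bigl(\psi_i(y_{i\kappa})-\int\psi_i\,dP\Bigr)
\]
with respect to $P^K$. Its relative entropy is at most its chi-square divergence,
\[
 \frac{\mathrm{Var}_P(\psi_i)}K\le\frac1K\int(\psi_i-1)^2\,dP\le\frac{2r}K\int h(\varphi_i)\,dP .
\]
The last step uses $(t-1)^2\le2r\,h(t)$ for $t\le r$, which follows from
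$h''\ge1/r$ there, and $1\le h(t)$ for $t>r$. Removing the conditioning on
$\xi_{<i}$ can only lower the expected relative entropy, by convexity. The chain
rule and~\eqref{eq:chain} bound the relative entropy of the planted pool with
respect to $P^{NK}$ by $2r\log(1/\mu)/K\le1/32$. By Pinsker's inequality, the two
laws of $Y$ are within $1/8$ in total variation.

\step{Step 3: change of measure}
Define a second law $\mathbb M$ of $(Y,\kappa,\xi)$. Draw $Y\sim P^{NK}$.
Independently for each $i$, with probability $1/N$ set $\kappa_i=0$ and draw
$\xi_i\sim Q$. Otherwise choose $\kappa_i$ uniformly in $[K]$ and set
$\xi_i=y_{i\kappa_i}$. Then $\E_{\mathbb M}[f(\xi)\mid Y]=T(Y)$.

Fix $\kappa$ with zero set $S$. The remaining free variables are $(Y,\xi_S)$. With
respect to $P^{NK}\otimes Q^S$, the two laws have densities
\[
 \mathbb M:\ N^{-|S|}\Bigl(\frac{1-1/N}K\Bigr)^{N-|S|},\qquad
 \mathbb M^\ast:\ K^{-(N-|S|)}\,\frac{f(\xi)}\mu\,\mathbf 1\{B=S\}\prod_{i\in S}\varrho(\xi_i).
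\]
Since $(1-1/N)^{-N}\le4$, we have
$d\mathbb M^\ast/d\mathbb M\le4\Lambda f(\xi)/\mu$ on the event~\eqref{eq:cost}. For
$\tau=\mu/(32\Lambda)$ it follows that
\[
 \mathbb M^\ast(T<\tau)\le\frac14+\frac{4\Lambda}\mu\,\E_{\mathbb M}\bigl[T\,\mathbf 1\{T<\tau\}\bigr]\le\frac38 .
\]
By Step~2, $P^{NK}(T<\tau)\le1/2$. \qed

\subsection{Proof of Proposition~\ref{prop:rare} (rare events stay rare)}

Apply one Haar rotation to all input points before running the test, and let $f$ be
the resulting acceptance probability. The acceptance probability under $\QQ$ is
unchanged. For every $U$, the mean $\mu=\E_{P_U^N}f$ equals the acceptance
probability of the original test under $\PP$. Suppose that $\mu>d^{-c}$ for
infinitely many $d$, and restrict attention to those $d$.

Put $\epsilon=(\beta-\beta')/3$, $r=d^\epsilon$ and $K=\lceil d^{2\epsilon}\rceil$.
For large $d$, Lemma~\ref{lem:pool} applies with $P=P_U$, $A=1+\chi^2$ and
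$J\le16c/\epsilon$. Thus $T(Y)\ge d^{-c_1}$ with probability at least $1/2$, where
$c_1$ depends only on $c,\beta,\beta'$.

From $\lfloor d^\beta\rfloor$ points form $\lceil\log d\rceil$ disjoint pools of size
$N\times K$. For each pool, run the rotated test on $\lceil d^{c_1+1}\rceil$
independent inputs from $\pi_1\otimes\dots\otimes\pi_N$. Accept if any run accepts.
This procedure is efficient. Given $U$ the pools are independent, so it accepts with
$\PP$-probability at least $1-2^{-\log d}-e^{-d}$. Under $\QQ$ every input has law
$Q^N$, so it accepts with probability at most $d^{c_1+2-c'}$. With $c'=c_1+3$ both
errors vanish along the subsequence, contradicting hardness. \qed

\subsection{Proofs of Theorem~\ref{thm:transfer} and Corollary~\ref{cor:weak} (transfer)}

\begin{roadmap}
Averaging $F^{>s}$ over subsamples preserves its mean and makes it tiny under $\QQ$
(Step~1). The average is efficiently computable, so it is also tiny under $\PP$
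outside a rare event (Step~2). A second-moment bound, whose exponent does not depend
on $s$, controls that event (Step~3).
\end{roadmap}

\step{Step 1: contraction}
Put $\epsilon=(\beta-\alpha)/3$, $K=\lceil d^\epsilon\rceil$ and $N=nK$. For large
$d$, $N\le d^{\beta'}$ with $\beta'=\alpha+2\epsilon<\beta$. For an $n\times K$ array
$Y$, define
\[
 V(Y)=K^{-n}\sum_{\kappa\in[K]^n}F^{>s}(y_{1\kappa_1},\dots,y_{n\kappa_n}).
\]
Its mean under $P_U^N$ is $\E_{P_U^n}F-\E_\QQ[FL_U^{\le s}]$. It therefore suffices
to prove $\E_\PP|V|\le d^{-c}$.

Under $\QQ$, the expected inner product of the terms $\kappa$ and $\kappa'$ is the
sum of $\|F^{=S}\|_2^2$ over the sets $S$ with $|S|>s$ on which $\kappa$ and
$\kappa'$ agree. Hence
\[
 \E_\QQ|V|^2=\sum_{|S|>s}K^{-|S|}\|F^{=S}\|_2^2\le d^{-\epsilon s}.
\]

\step{Step 2: an efficient test}
By~\eqref{eq:hoeffding}, $V(Y)$ is a signed sum of at most $1+(2n+1)^s$ terms. Each
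term is the mean of a vector in the unit ball that can be sampled efficiently: select
one point from each row, replace a prescribed subset by fresh Gaussian points, and
run the algorithm. Put $\tau=d^{-c-1}$. By Hoeffding's inequality, polynomially many
samples estimate $V(Y)$ within $\tau/2$, except with probability $e^{-d}$. Accept if
the estimate has norm at least $3\tau/2$.

Under $\QQ$ this test accepts with probability at most
$d^{2c+2-\epsilon s}+e^{-d}$. Let $c'$ be the constant that
Proposition~\ref{prop:rare} assigns to the exponent $3c+2$, and take
$s_0=\lceil(c'+2c+3)/\epsilon\rceil$. The constant $c'$ does not depend on the test,
so this choice is not circular. For $s\ge s_0$ and large $d$, the proposition gives
\[
 \PP(|V|\ge2\tau)\le2d^{-3c-2}.
\]

\step{Step 3: the second moment}
For each coordinate $F_l$, the bounded function $(F_l^{\le s})^2$ has order at most
$2s$. By (I1) and Lemma~\ref{lem:low} with $\psi=1$,
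\[
 \E_\PP(F_l^{\le s})^2=\E_\QQ\bigl[(F_l^{\le s})^2\,\E_UL_U^{\le2s}\bigr]
 \le\|F_l^{\le s}\|_4^2\,\bigl\|\E_UL_U^{\le2s}\bigr\|_2\le2C_s^2
\]
for large $d$. Jensen's inequality gives
$\E_\PP|V|^2\le\E_\PP|F-F^{\le s}|^2=O(d^c)$. Therefore
\[
 \E_\PP|V|\le2\tau+\bigl(\E_\PP|V|^2\,\PP(|V|\ge2\tau)\bigr)^{1/2}=O(d^{-c-1}),
\]
which proves the theorem.

\step{The corollary}
Apply the theorem to $F=\E[W\mid X]$ with $c=1$. It gives
$|\E_\PP W-\E_\QQ W|\le d^{-1}+\|\E_UL_U^{\le s}-1\|_2$, which tends to zero by
Lemma~\ref{lem:low}. \qed

\section{Proofs for Section~\ref{sec:uniform}}\label{app:uniform}

\subsection{Proof of Lemma~\ref{lem:diagram} (diagrams with an edge vanish)}

\begin{roadmap}
Any division of the free ends into rows and columns turns $A_\Gamma$ into a matrix
whose operator norm bounds the supremum. Steps~1 and~2 bound that norm by a maximum
over two-colourings of the slots. Step~3 chooses the division, by splitting the
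diagram into paths, so that every colouring gives a small value.
\end{roadmap}

Let $E\ge1$ be the number of edges, so that $q=2E+\ell'$.

\step{Step 1: decoupling}
Regard $X$ as one standard Gaussian vector indexed by $[n]\times[d]$. For distinct
$i_1,\dots,i_m$, the entries of $\bigotimes_v\He_{j_v}(x_{i_v})$ are entries of
$\He_q(X)$. Hence $A_\Gamma=d^{-q/2}\mathsf B[\He_q(X)]$ for the following array
$\mathsf B$ of zeros and ones. It has a sample index in $[n]$ and a coordinate index
in $[d]$ for each slot, and a coordinate index for each free end. An entry is one
exactly when the sample indices are constant on each vertex and distinct across
vertices, and the coordinate indices agree along each edge and each leg.

Write $X=(g_1+\dots+g_q)/\sqrt q$ with independent standard Gaussian vectors $g_l$.
Then
\[
 \E[g_1\otimes\dots\otimes g_q\mid X]=q^{-q/2}\He_q(X).
\]
Indeed, the conditional mean of $\prod_le^{\ip{t_l}{g_l}-|t_l|^2/2}$ is
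$e^{\ip tX-|t|^2/2}$ with $t=\sum_lt_l/\sqrt q$, and we compare the parts that are
linear in every $t_l$. Fix a colouring of the free ends by ``row'' and ``column''.
Jensen's inequality and (I2) give
\begin{equation}\label{eq:nck}
 \E_\QQ\sup_{|e|=1}\ip{A_\Gamma}{e^{\otimes\ell'}}^2\le C(\log d)^q\,d^{-q}\max_\sigma\|\mathsf B_\sigma\|_{\rm op}^2,
\end{equation}
where $\sigma$ ranges over the colourings of the slots.

\step{Step 2: the norm of a flattening}
Dropping the distinctness condition increases a nonnegative matrix entrywise, so it
cannot decrease the operator norm. The enlarged array is a tensor product of diagonal
tensors: one over $[n]$ for each vertex, and one over $[d]$ for each edge or leg. A
flattened diagonal tensor over a set of size $M$ has squared norm $M$ if all its
indices have the same colour, and squared norm one otherwise.

Let $V_0$ be the number of vertices whose slots all have one colour. Let $c_\sigma$ be
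the number of edges and legs whose two ends have different colours. Then
\begin{equation}\label{eq:flat}
 d^{-q}\|\mathsf B_\sigma\|_{\rm op}^2\le d^{-q}\,n^{V_0}d^{E+\ell'-c_\sigma}=n^{V_0}d^{-E-c_\sigma}.
\end{equation}

\step{Step 3: colouring the free ends}
At each vertex $v$, choose $\lfloor j_v/2\rfloor$ disjoint pairs of slots and call
them \emph{links}. Consider the multigraph whose nodes are the slots and free ends,
and whose connections are the links, edges and legs. Every slot meets exactly one
edge or leg, and at most one link. Every free end meets one leg. The components are
therefore cycles and paths in which links alternate with the other connections, and
no path begins or ends with a link.

A cycle has as many links as edges. A path with at most one leg has at most as many
links as edges. A path with two legs has one more link than it has edges. Give the two
free ends of every path of this last kind opposite colours, and colour the other free
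ends arbitrarily.

Now fix any $\sigma$. Along a path with two legs the colour changes at least once. If
the change occurs on an edge or leg, it is counted by $c_\sigma$. If it occurs on a
link, that link lies at a vertex not counted by $V_0$. So in every component, the
number of links at one-coloured vertices is at most the number of edges plus the
contribution to $c_\sigma$. Summing over components gives
\[
 \lfloor\ks/2\rfloor\,V_0\le E+c_\sigma .
\]
Since $n\le d^{\lfloor\ks/2\rfloor-\delta}$, the right side of~\eqref{eq:flat} is at
most $d^{-\delta V_0}$. This is at most $d^{-\delta}$ when $V_0\ge1$. When $V_0=0$,
the right side of~\eqref{eq:flat} is at most $d^{-E}\le d^{-\delta}$. Substitute
in~\eqref{eq:nck}. \qed

\subsection{Proof of Lemma~\ref{lem:overlap} (only large overlaps contribute)}

Put $p_0=\ks-\delta\ge2$, so that $n\le d^{p_0/2}$. Let
$M=\sup_z\|a\|_{p_0}=\|X\|_{\ell_2\to\ell_{p_0}}/\sqrt d$. This operator norm is a
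$1$-Lipschitz function of $X$. By (I3) and Gaussian concentration, every moment of $M$
is bounded in $d$. The following three estimates hold for all $z$ at once.

\step{Hermite corrections}
The difference $d^{-j/2}\He_j(\sqrt d\,a_i)-a_i^j$ is a fixed linear combination of
the terms $d^{-l}a_i^{j-2l}$, $1\le l\le j/2$. By H\"older's inequality and
$\|a\|_j\le M$,
\[
 \sum_id^{-l}|a_i|^{j-2l}\le M^{j-2l}(nd^{-j/2})^{2l/j}\le M^{j-2l}d^{-2l\delta/j}.
\]

\step{Small overlaps}
Since $j>p_0$, we have $\sum_{i\notin H}|a_i|^j\le(\log d)^{-(j-p_0)}M^{p_0}$.

\step{Large overlaps}
We have $|H|\le(M\log d)^{p_0}$. Let
$\zeta=\max_{i,i'}|\ip{x_i}{x_{i'}}/d-\mathbf 1\{i=i'\}|$. By Bernstein's inequality
and a union bound, each $L^p$ norm of $\zeta$ is $O(\sqrt{\log d/d})$. The quantity
$|a_H|^2$ is at most the operator norm of $(\ip{x_i}{x_{i'}}/d)_{i,i'\in H}$, and
hence at most $1+|H|\zeta$. Thus $\lambda=\max\{1,|a_H|\}$ satisfies
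$\lambda^2\le1+(M\log d)^{p_0}\zeta$, and
\[
 \sum_{i\in H}|a_i^j-b_i^j|=(\lambda^j-1)\sum_i|b_i|^j\le\lambda^j-1 .
\]
All three bounds tend to zero in every $L^p$, uniformly in $z$. \qed

\subsection{Proof of Theorem~\ref{thm:uniform} (uniform moment identity)}

Write $e=z/\sqrt d$. We say that an error is \emph{negligible} if its supremum over
$z$ tends to zero in $L^2(\QQ)$.

\step{Step 1: Hermite truncation}
Fix an integer $D>2\ell+s\ks$. Let $\tilde\rho_U$ be the part of $\bar\rho_U$ of
Hermite degree at most $D$, and define $\tilde L_U^{\le s}$ from $\tilde\rho_U$ as
$L_U^{\le s}$ is defined from $\bar\rho_U$. Since
$\ip{\bar\rho_U}{\tilde\rho_{U'}}_Q=\ip{\tilde\rho_U}{\tilde\rho_{U'}}_Q$, the
calculation of Lemma~\ref{lem:low} gives
\[
 \E_\QQ\Bigl|\E_U\bigl[(U\theta)^{\otimes\ell}(L_U^{\le s}-\tilde L_U^{\le s})\bigr]\Bigr|^2
 \le\sum_{m\le s}\binom nm\E\Bigl|\ip{\bar\rho_U}{\bar\rho_{U'}}_Q^m-\ip{\tilde\rho_U}{\tilde\rho_{U'}}_Q^m\Bigr|
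 \le Cn^s\,\E R^D .
\]
By~\eqref{eq:R}, this is $O(d^{(s\ks-D)/2})=o(d^{-\ell})$. Since
$|z^{\otimes\ell}|^2=d^\ell$, replacing $L_U^{\le s}$ by $\tilde L_U^{\le s}$ in
$\Psi$ causes a negligible error.

\step{Step 2: averaging over the orientation}
For a pairing $\pi$ of $2p$ positions, let $I_\pi$ be the product of Kronecker deltas
along $\pi$, over $\R^k$ or $\R^d$ as appropriate. For a fixed tensor
$\mathsf t\in(\R^k)^{\otimes2p}$,
\begin{equation}\label{eq:weingarten}
 \E\,U^{\otimes2p}\mathsf t=d^{-p}\sum_\pi\bigl(\ip{\mathsf t}{I_\pi}+O(1/d)\bigr)I_\pi .
\end{equation}
This is the leading order of the Weingarten formula \citep{collins2006}. To check it,
note that the left side is orthogonally invariant and hence a combination of the
$I_\pi$. Its inner product with $I_\pi$ is $\ip{\mathsf t}{I_\pi}$, because
$U^\top U=I_k$. The Gram matrix of the $I_\pi$ over $\R^d$ is $d^p(I+O(1/d))$.
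Tensors of odd order average to zero.

By~\eqref{eq:hermite}, the truncated version of $\Psi$ is
\[
 \sum_{m\le s}\frac1{m!}\sum_{\ks\le j_1,\dots,j_m\le D}\frac{d^{\ell/2}}{j_1!\cdots j_m!}
 \Bigl\langle\E\,U^{\otimes(\ell+q)}\mathsf t,\ e^{\otimes\ell}\otimes\!\!\sum_{i_1,\dots,i_m\text{ distinct}}\bigotimes_v\He_{j_v}(x_{i_v})\Bigr\rangle,
\]
where $q=\sum_vj_v$ and $\mathsf t=\theta^{\otimes\ell}\otimes\bigotimes_v\m_{j_v}$.
Apply~\eqref{eq:weingarten} with $2p=\ell+q$, and note that
$d^{\ell/2-p}=d^{-q/2}$. Each pairing defines a diagram $\Gamma$. A pair of two Hermite
slots is an edge. A Hermite slot paired with a copy of $e$ is a leg. A pair of two
copies of $e$ contributes the factor one. The pairing contributes
$(\ip{\mathsf t}{I_\pi}+O(1/d))\ip{A_\Gamma}{e^{\otimes\ell'}}$, times the factorials
displayed above. The number of terms is bounded in $d$. By Lemma~\ref{lem:diagram},
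those with an edge are negligible.

\step{Step 3: diagrams without edges}
For such a diagram,
\[
 \ip{A_\Gamma}{e^{\otimes q}}=\sum_{i_1,\dots,i_m\text{ distinct}}\ \prod_vd^{-j_v/2}\He_{j_v}(\sqrt d\,a_{i_v}).
\]
Let $\Delta_j$ be the second supremum in Lemma~\ref{lem:overlap}. Since
$\sum_i|b_i|^j\le1$, replacing each factor by $b_{i_v}^{j_v}$ changes the sum by at
most $\prod_v(1+\Delta_{j_v})-1$, which is negligible. The new sum has modulus at
most one, so the $O(1/d)$ corrections are negligible too.

Pairings without edges exist only when $\ell-q$ is even and nonnegative. There are
then $\frac{\ell!}{(\ell-q)!}(\ell-q-1)!!$ of them, which is $\ell!$ times the
coefficient of $t^{\ell-q}$ in $e^{t^2/2}$. Each has
$\ip{\mathsf t}{I_\pi}=\prod_v\ip{\m_{j_v}}{\theta^{\otimes j_v}}$. Because
$s,D\ge\ell$, the truncations remove no such term. Their total is therefore $\ell!$
times the coefficient of $t^\ell$ in
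\[
 e^{t^2/2}\prod_{i=1}^n\Bigl(1+\sum_{j\ge\ks}\frac{(tb_i)^j\ip{\m_j}{\theta^{\otimes j}}}{j!}\Bigr).
\]
By~\eqref{eq:mgf}, this is $\int\ip\theta y^\ell\,d\nu_b(y)$. \qed

\section{Proofs for Section~\ref{sec:main}}\label{app:main}

Throughout, $M_\ell(b)=\int\ip\theta y^\ell\,d\nu_b(y)$ for a fixed unit vector
$\theta$.

\subsection{Proof of Theorem~\ref{thm:main} (collage law)}

\step{Step 1: moments}
Fix $\ell\ge1$. Apply Theorem~\ref{thm:transfer}, with $c=\ell$ and
$s\ge\max\{s_0,\ell\}$, to the algorithm that outputs $W(z/\sqrt d)^{\otimes\ell}$.
If $F$ is its mean output, then
\begin{align*}
 \E_\PP\bigl[W\ip\theta{U^\top z}^\ell\bigr]
 &=d^{\ell/2}\,\E_U\bigl\langle(U\theta)^{\otimes\ell},\E_{P_U^n}F\bigr\rangle\\
 &=\E_\QQ\bigl[W\,\Psi(z,X)\bigr]+O(d^{-\ell/2})
 =\E_\QQ\bigl[W\,M_\ell(b)\bigr]+o(1).
\end{align*}
The last equality is Theorem~\ref{thm:uniform}, whose supremum covers the
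data-dependent point $z$. By the moment--cumulant relations, $M_\ell(b)$ is a fixed
polynomial in $p_3(b),\dots,p_\ell(b)$. The product of $W$ with any monomial in these
quantities is an efficient statistic with values in $[-1,1]$.
Corollary~\ref{cor:weak} therefore lets us replace $\E_\QQ$ by $\E_\PP$ in the last
expression.

\step{Step 2: test functions}
Consider the finite measures $\sigma_d=\E_\PP[W\delta_{U^\top z}]$ and
$\sigma_d'=\E_\PP[W\nu_b]$ on $\R^k$. They have equal mass. By Step~1 and
polarization, the difference of each of their mixed moments tends to zero. The
measures $\sigma_d'$ have uniformly sub-Gaussian tails. So every subsequence has a
further subsequence along which $\sigma_d'$ converges, weakly and in all moments, to a
measure with sub-Gaussian tails. That limit is determined by its moments, so
$\sigma_d$ converges weakly to it as well. Both sequences have bounded moments of
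every order, so the integrals of $\phi$ converge to the same value. As the subsequence
was arbitrary, $\int\phi\,d\sigma_d-\int\phi\,d\sigma_d'\to0$. For the last assertion,
take $W=1$ and note that $\E_\PP\nu_b\in\mathcal C(\nu)$. \qed

\subsection{Proofs of Corollaries~\ref{cor:copy} and~\ref{cor:tv} (copying; total variation)}

We use two consequences of the sub-Gaussian tails and the Gaussian background. First,
$\max_i\bigl||x_i|^2/d-1\bigr|\to0$ in $\PP$-probability. Second, a further
independent point $x\sim P_U$ has $\max_i|\ip x{x_i}|/d=O_\PP(\sqrt{\log d/d})$. Both
hold whenever $n$ is at most polynomial in $d$.

\step{Corollary~\ref{cor:copy}, parts 1 and 2}
By~\eqref{eq:mgf}, $\int\He_\ks\,d\nu_b=p_\ks(b)\,\m_\ks$, so Theorem~\ref{thm:main}
gives $\mathrm{Fid}=\E\,p_\ks(b)+o(1)$. Since $|b|\le1$,
\begin{equation}\label{eq:pj}
 |p_j(b)|\le\max_i|b_i|^{j-2}\le\min\{1,a_{\max}\}^{j-2}\qquad(j\ge3).
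\end{equation}
This proves part~1. If $a_{\max}\to0$, then~\eqref{eq:pj} shows that all moments of
$\E\nu_b$ converge to those of $\gamma$. This proves part~2.

\step{Part 3}
By Theorem~\ref{thm:main}, every moment of $U^\top z$ is bounded in $d$. Hence
$U^\top z\Rightarrow\nu$ implies $\mathrm{Fid}\to1$. By part~1 and~\eqref{eq:pj}, it
follows that $\min\{1,a_{\max}\}\to1$ in probability. Finally,
$\min_\pm|z\pm x_i|^2/d=1+|x_i|^2/d-2|a_i|$.

\step{Part 4}
Replace $x_i$ by an independent point from $P_U$, and let $z'$ be the resulting output.
Given $U$, it is independent of $x_i$. For fixed $t>0$, differential privacy and the
sub-Gaussian bound give
\[
 \PP(|a_i|>t)\le e^{\varepsilon_d}\,\PP\bigl(|\ip{z'}{x_i}|>td\bigr)+\delta_d
 \le2e^{\varepsilon_d-ct^2d}+\delta_d .
\]
A union bound gives $a_{\max}\to0$, and part~2 applies.

\step{Corollary~\ref{cor:tv}}
For $x\in\R^d$, let $z(x)$ be its normalization, and let $W(x)$ indicate that the set
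$H$ of $z(x)$ is empty. Fix a continuous $\phi:\R^k\to[0,1]$ and put
$g(x)=W(x)\phi(U^\top z(x))\in[0,1]$. A fresh data point has $W=1$ with probability
tending to one, so $\E\int g\,dP_U\to\int\phi\,d\nu$. When $W=1$ we have
$\nu_b=\gamma$. Theorem~\ref{thm:main} therefore gives
$\E\int g\,d\widehat P\le\int\phi\,d\gamma+o(1)$. Thus
\[
 \liminf_d\E\,\TV(\widehat P,P_U)\ge\int\phi\,d\nu-\int\phi\,d\gamma .
\]
The supremum of the right side over $\phi$ is $\TV(\gamma,\nu)$. \qed

\subsection{Proof of Theorem~\ref{thm:lowdeg} (unconditional copying theorem)}

Put $D_0=d^{\delta/\ks}$. For $m=O(D_0)$, the bound of Lemma~\ref{lem:low} is at most
$(Cd^{-\delta/2})^m$.

\step{Step 1: moments}
The tensor $\widehat x^{\otimes\ell}$ has order at most $\ell D_0$. Hence
\[
 \E_\PP\ip\theta{U^\top\widehat x}^\ell
 =\E_\QQ\bigl\langle\widehat x^{\otimes\ell},\E_U[(U\theta)^{\otimes\ell}L_U^{\le\ell D_0}]\bigr\rangle .
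\]
Fix $s>2\ell/\delta$. By Cauchy--Schwarz, the orders above $s$ contribute
$O(d^{\ell/2-\delta s/4})=o(1)$. The remaining orders contribute
$\E_\QQ[(|\widehat x|^2/d)^{\ell/2}\Psi(z,X)]$. By Theorem~\ref{thm:uniform} and the
assumption on $|\widehat x|$, this is $\E_\QQ M_\ell(b)+o(1)$. Step~2 of the proof of
Theorem~\ref{thm:main} now gives the first assertion.

\step{Step 2: copying}
Suppose $U^\top\widehat x\Rightarrow\nu$ under $\PP$. The moments are bounded by
Step~1, so $\E_\QQ p_\ks(b)\to1$. By~\eqref{eq:pj}, $\max_i|b_i|\to1$ in
$\QQ$-probability. For even $j\ge\ks$, put $S_j=\sum_i(\ip{\widehat x}{x_i}/d)^j$.
Since $\max_i|b_i|^j\le p_j(b)\le1$, Lemma~\ref{lem:overlap} gives $S_j\to1$ in
$L^4(\QQ)$. The function $(S_j-1)^2$ has order at most $D_1=2(jD_0+1)$, so
\[
 \E_\PP(S_j-1)^2\le\|S_j-1\|_{L^4(\QQ)}^2\,\bigl\|\E_UL_U^{\le D_1}\bigr\|_2\longrightarrow0 .
\]
The same argument gives $|\widehat x|^2/d\to1$ in $\PP$-probability. Under $\PP$ we
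conclude that $\max_i(\ip{\widehat x}{x_i}/d)^2\ge S_{j+2}/S_j\to1$. Expanding
$|\widehat x\pm x_i|^2$ completes the proof. \qed

\section{Proof of Proposition~\ref{prop:sharp} (matching constructions)}\label{app:sharp}

\step{Part 1}
Output $\widehat x=\sum_{i\le L}b_ix_i+\sqrt{1-|b|^2}\,g$ with an independent
$g\sim Q$. Then $U^\top\widehat x\sim\nu_b$ exactly. Near-orthogonality gives
$|\widehat x|^2/d\to1$, $a_i\to b_i$ for $i\le L$, and $\max_{i>L}|a_i|\to0$.

\step{Part 2}
By~\eqref{eq:hermite} and
$\|I-(U^\top U')^{\otimes j}\|_{\rm op}\le j\|U-U'\|_{\rm op}$,
\begin{equation}\label{eq:modulus}
 \TV(P_U,P_{U'})^2\le\|\bar\rho_U-\bar\rho_{U'}\|_{L^2(Q)}^2
 \le2\sum_{j\ge\ks}\min\bigl\{2,\,j\|U-U'\|_{\rm op}\bigr\}\frac{|\m_j|^2}{j!}.
\end{equation}
The right side tends to zero with $\|U-U'\|_{\rm op}$, uniformly in $d$. The
orientations have an $\epsilon$-net $\mathcal N$ in operator norm of size at most
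$(3/\epsilon)^{dk}$. The minimum-distance estimate
\citep[Chapter~6]{devroye2001} selects $\widehat U\in\mathcal N$ with
\[
 \E\,\TV(P_{\widehat U},P_U)\le3\min_{U'\in\mathcal N}\TV(P_{U'},P_U)+C\sqrt{\log|\mathcal N|/n}.
\]
Let $\epsilon\to0$ slowly, and sample from $\widehat P=P_{\widehat U}$.

\step{Part 3}
Write $U=u$. On half of the data, average the matrices
$\He_\ks(x_i)[\,\cdot\,,\cdot\,,I^{\otimes(\ks/2-1)}]$, and let $\widehat u$ be the
unit eigenvector whose eigenvalue has largest modulus. For square-integrable $\rho$
and $n\gg d^{\ks/2}\log d$, one has $|\ip{\widehat u}u|\to1$ in probability
\citep[Section~6.3, the case of full reuse]{wang2026}. If $\nu$ is symmetric, the sign
of $\widehat u$ is irrelevant. Otherwise $\m_j\ne0$ for some odd $j$. On the other half
of the data, $\He_j(\ip{\widehat u}x)$ has conditional mean
$\ip{\widehat u}u^j\m_j$ and bounded variance, so its average identifies the sign.
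Sample from $P_{\widehat u}$ and apply~\eqref{eq:modulus}.

In parts~2 and~3 the generated point can be coupled, given $X$ and $U$, to equal a
fresh data point with probability tending to one. This gives the final sentence of the
proposition.

\step{Part 4}
Write $U=u$ and $\ks=2p+1$, and output
$v=\frac1n\sum_i\He_\ks(x_i)[\,\cdot\,,I^{\otimes p}]$. Given $u$, its mean is
$\m_\ks u$. For a unit vector $e$, the polynomial
$\ip{\He_\ks(x)}{e\otimes I^{\otimes p}}$ has second moment at most $\ks!\,d^p$ under
$Q$. By Cauchy--Schwarz and Gaussian hypercontractivity, its second moment under $P_u$
is $O(d^p)$. Hence $\ip uv\to\m_\ks\ne0$ in probability, while
$\E|v|^2\le\m_\ks^2+O(d^{p+1}/n)=o(d)$. It follows that
$|\ip uz|=\sqrt d\,|\ip uv|/|v|\to\infty$ in probability. \qed

\end{document}
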